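\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{Characterising 3D Rotational Invariance and Equivariance\\
by Induction on Tensor Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor networks give a uniform description of the rotationally symmetric functions used in geometric learning. Zhang, Wang, Zhang, Dong and He showed that networks with at most one Levi-Civita tensor generate all $SO(3)$ invariant polynomials of Cartesian and spherical tensors, and yield approximations to all continuous invariant and equivariant functions. Their proof quotes Weyl's first fundamental theorem. We give a short proof that assumes no result of invariant theory. Its core is an induction on rank: exchanging two indices of an isotropic tensor changes it by an isotropic tensor of one lower rank, attached to a Levi-Civita tensor. Weyl's theorem for $SO(3)$ follows as a corollary.
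\end{abstract}

\section{Introduction}

Energies, forces and polarizabilities respond in a prescribed way when a molecule is rotated, and a model that predicts them should respond in the same way. Such models are easy to write down. Any expression formed from the inputs by tensor products, contractions and the Levi-Civita tensor $\epsilon_{ijk}$ commutes with rotations. The substantial question is whether these operations miss anything.

They do not. This was shown for vector inputs in \cite{villar} and, with orthogonal symmetry, for Cartesian tensor inputs in \cite{gregory}. Zhang, Wang, Zhang, Dong and He \cite{zhang} give the $SO(3)$ statement for arbitrary tuples of Cartesian and spherical tensors. Connected tensor networks with at most one $\epsilon$ generate the invariant polynomials, and every continuous equivariant function is approximated on compact sets by sums
\[
  \sum_j q_j(g_1,\dots,g_k)\,t_j ,
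\]
where the $g$'s are closed networks, the $t$'s are open networks and the $q$'s are polynomials.

These works take the hard step from the literature. It is the first fundamental theorem of invariant theory \cite{weyl}, which for $SO(3)$ says that every tensor fixed by all rotations is built from $\delta_{ij}$ and $\epsilon_{ijk}$. Its standard proofs use the Capelli identities, the representation theory of the general linear group, or Schur--Weyl duality.

In this work, we prove the whole characterisation, including that step. The step needs only the formula for a product of two $\epsilon$'s and the fact that rotations act transitively on the sphere. The statements are known, and what we offer is the proof. Its classical ingredients are credited in Section~\ref{sec:related}.

The contributions are the following:
\begin{enumerate}
\item We classify the isotropic tensors of every rank by a half-page induction (Lemma~\ref{lem:iso}). It uses no representation theory and no decomposition into traceless parts.

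\item We deduce the main result of \cite{zhang}, namely its Propositions 3.3, 3.5, 3.6 and 4.2, by one argument for Cartesian, spherical and mixed tuples (Proposition~\ref{prop:gen} and Theorem~\ref{thm:main}). The lists of networks are finite and do not depend on the function being approximated. The complete proof is Appendices~\ref{app:iso}--\ref{app:main}.

\item We read off Weyl's theorem for $SO(3)$, and the explicit $SO(3)$ and $O(3)$ forms for vector inputs found in \cite[Section 5]{zhang}.
\end{enumerate}

\section{Preliminaries}

\subsection{Cartesian and spherical tensors}

All spaces are real, and repeated tensor indices are summed. A rotation $R$ acts on $(\R^3)^{\otimes r}$ by $R^{\otimes r}$. This action preserves the inner product $\langle S,T\rangle=S_{i_1\dots i_r}T_{i_1\dots i_r}$. By a \emph{tensor space} of rank $r\ge0$ we mean a subspace of $(\R^3)^{\otimes r}$ that is stable under rotations.

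The whole space gives the Cartesian tensors of rank $r$. The spherical tensors of type $l$ form the $(2l+1)$-dimensional summand of $(\R^3)^{\otimes l}$ spanned by the real and imaginary parts of the rotations of the highest weight vector $(\bm e_1+\mathrm i\bm e_2)^{\otimes l}$. The tensor $P_l$ of \cite{zhang} is the orthogonal projection onto this summand, written in an orthonormal basis of it. We identify a spherical tensor $\bm x$ with its Cartesian form, which is denoted $P_l(\bm x)$ there.

Throughout, the input is $\bm x=(\bm x_1,\dots,\bm x_n)\in V=V_1\oplus\dots\oplus V_n$, where each $V_j$ is a tensor space.

\subsection{Tensor network}

\begin{definition}
A \emph{closed network} in $\bm x$ consists of finitely many nodes, which are copies of $\bm x_1,\dots,\bm x_n$ and at most one copy of $\epsilon$. Each node has one leg per index, and all legs are joined in pairs, possibly within one node. The value of the network is obtained by contracting the joined indices. A \emph{tensor network generator} is the value of a nonempty connected closed network.
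\end{definition}

A closed network is the product of its connected components, and the empty network has value $1$. Its value is homogeneous in $\bm x_j$, of degree equal to the number of copies of $\bm x_j$. Every generator has positive total degree, because the three legs of $\epsilon$ cannot be paired among themselves.

\begin{definition}
Let $U$ be a tensor space with variable $\bm y$. A generator in $(\bm x,\bm y)$ with exactly one copy of $\bm y$ equals $\langle t(\bm x),\bm y\rangle$ for a unique polynomial map $t:V\to U$. We call $t$ an \emph{open generator} for $U$.
\end{definition}

In a diagram, $t$ is obtained by deleting the node $\bm y$ and projecting the freed legs onto $U$. For a spherical output the projection is $P_l$.

\subsection{Group invariance and equivariance}

Let $U$ be a tensor space or a direct sum of tensor spaces. A map $h:V\to U$ is \emph{equivariant} if $h(R\cdot\bm x)=R\cdot h(\bm x)$ for all $R\in SO(3)$. When $U=\R$, it is called \emph{invariant}. We quote three general results.
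\begin{itemize}
\item \emph{Haar measure.} $SO(3)$ has a Borel probability measure $dR$ that is invariant under left and right translation.
\item \emph{Weierstrass approximation.} A continuous function on a compact subset of $\R^d$ is a uniform limit of polynomials.
\item \emph{Hilbert's basis theorem.} Any family of polynomial maps $\R^d\to\R^{d'}$ has a finite subfamily such that each member of the family is a combination of the subfamily with polynomial coefficients.
\end{itemize}
The last one is used only to make the lists of networks independent of the function.

The \emph{average} of a continuous map $p:V\to U$ is
\begin{equation}
  \overline p(\bm x)=\int_{SO(3)}R^{-1}\cdot p(R\cdot\bm x)\,dR .
\end{equation}
It is equivariant, and $\overline p=p$ if $p$ is already equivariant. Averaging is linear and maps the homogeneous polynomials of each degree into themselves. For scalar-valued $a$ and equivariant $t$, the definition gives
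\begin{equation}\label{eq:module}
  \overline{a\,t}=\overline a\,t .
\end{equation}

\subsection{Isotropic tensors}

A Cartesian tensor is \emph{isotropic} if every rotation fixes it. These are the $SO(3)$ symmetric tensors of \cite{zhang}. The equations $RR^\top=I$ and $\det R=1$ say that $\delta$ and $\epsilon$ are isotropic. Tensor products, contractions and index permutations commute with rotations, so they preserve isotropy. For the same reason, closed networks are invariant and open generators are equivariant.

The rule $\det A\,\det B=\det(A^\top B)$, applied to $A=(\bm e_i,\bm e_j,\bm e_k)$ and $B=(\bm e_a,\bm e_b,\bm e_c)$, gives
\begin{equation}\label{eq:det}
  \epsilon_{ijk}\,\epsilon_{abc}=
  \det\begin{pmatrix}
  \delta_{ia}&\delta_{ib}&\delta_{ic}\\
  \delta_{ja}&\delta_{jb}&\delta_{jc}\\
  \delta_{ka}&\delta_{kb}&\delta_{kc}
  \end{pmatrix}.
\end{equation}
Contracting $k$ with $c$ gives the familiar identity
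\begin{equation}\label{eq:swap}
  \epsilon_{ijc}\,\epsilon_{abc}=\delta_{ia}\delta_{jb}-\delta_{ib}\delta_{ja},
  \qquad\text{that is,}\qquad
  \begin{tikzpicture}[baseline=-0.5ex,scale=0.5]
    \draw (0,1)--(0.5,0.4)--(1,1);
    \draw (0.5,0.4)--(0.5,-0.4);
    \draw (0,-1)--(0.5,-0.4)--(1,-1);
    \fill (0.5,0.4) circle (4pt);
    \fill (0.5,-0.4) circle (4pt);
  \end{tikzpicture}
  \;=\;
  \begin{tikzpicture}[baseline=-0.5ex,scale=0.5]
    \draw (0,-1)--(0,1);
    \draw (1,-1)--(1,1);
  \end{tikzpicture}
  \;-\;
  \begin{tikzpicture}[baseline=-0.5ex,scale=0.5]
    \draw (0,-1)--(1,1);
    \draw (1,-1)--(0,1);
  \end{tikzpicture}\;.
\end{equation}

\section{Tensor network generators}

In this section, we first classify the isotropic tensors and then pass to invariant functions.

\subsection{Isotropic tensors of every rank}

Call a tensor of rank $N$ \emph{elementary} if it is a product of $\delta$'s and at most one $\epsilon$, in which each of the $N$ indices occurs once. It contains an $\epsilon$ exactly when $N$ is odd. Let $E_N$ be the span of the elementary tensors of rank $N$, so that $E_0=\R$ and $E_1=0$.

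\begin{lemma}\label{lem:iso}
Every isotropic tensor $T\in(\R^3)^{\otimes N}$ lies in $E_N$.
\end{lemma}

The proof is in Appendix~\ref{app:iso}, and its idea is visible in Eq.~\eqref{eq:swap}. The diagram on the left narrows from two legs to one. When it is attached to two legs of $T$, the part on the side of $T$ is an isotropic tensor of rank $N-1$, which is known by induction. Modulo $E_N$, we may therefore permute the indices of $T$ freely. What remains is the polynomial $\langle T,\bm v^{\otimes N}\rangle$ in a single vector $\bm v$, and this can only be a multiple of $|\bm v|^N$.

\subsection{Cartesian and spherical tensor inputs}

Averaging the coefficients of an invariant polynomial makes them isotropic. Lemma~\ref{lem:iso} then gives Propositions 3.3 and 3.5 of \cite{zhang} together.

\begin{proposition}\label{prop:gen}
Every invariant polynomial on $V$ is a linear combination of closed networks. Hence the tensor network generators generate the algebra $\R[V]^{SO(3)}$ of invariant polynomials. Moreover, finitely many of them, $g_1,\dots,g_k$, suffice.
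\end{proposition}

The proof is in Appendix~\ref{app:gen}. We fix such a list $g_1,\dots,g_k$ from now on.

\subsection{Continuous invariant functions}

\begin{proposition}\label{prop:inv}
Let $f:V\to\R$ be continuous and invariant, let $K\subset V$ be compact, and let $\eta>0$. There is a polynomial $q$ with $\sup_K|f-q(g_1,\dots,g_k)|<\eta$.
\end{proposition}

This is Proposition 3.6 of \cite{zhang}. It is the scalar case of Theorem~\ref{thm:main} below, since the only open generator for $U=\R$ is the constant $1$.

\section{From invariant to equivariant functions}

An equivariant map $p$ is determined by the invariant $\langle p(\bm x),\bm y\rangle$, which is linear in $\bm y$. Applying Proposition~\ref{prop:gen} to this invariant gives the main theorem, which contains Proposition 4.2 of \cite{zhang}.

\begin{theorem}\label{thm:main}
Let $U=U_1\oplus\dots\oplus U_m$, where each $U_i$ is a tensor space. For each $i$ there are finitely many open generators $t^i_1,\dots,t^i_{N_i}$ for $U_i$, depending only on $V$ and $U_i$, with the following properties.
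\begin{enumerate}
\item The equivariant polynomial maps $V\to U$ are exactly the maps $\tilde h$ with components
\begin{equation}\label{eq:form}
  \tilde h^i(\bm x)=\sum_{j=1}^{N_i}q^i_j\big(g_1(\bm x),\dots,g_k(\bm x)\big)\,t^i_j(\bm x),
  \qquad i=1,\dots,m,
\end{equation}
where the $q^i_j$ are polynomials.
\item For every continuous equivariant $h:V\to U$, every compact $K\subset V$ and every $\eta>0$, some map of the form \eqref{eq:form} satisfies $\sup_K\|h-\tilde h\|<\eta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By part 1, the approximation in part 2 introduces no error in the symmetry.

\section{Explicit forms for vector inputs}

When every input has a single leg, the connected networks can be listed by inspection. This recovers Weyl's theorem for $SO(3)$ and the results of \cite[Section 5]{zhang}.

\begin{corollary}\label{cor:vec}
Let $V=(\R^3)^n$, and let the output be a single tensor space $U$.
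\begin{enumerate}
\item The algebra $\R[V]^{SO(3)}$ is generated by the products $\bm x_a\cdot\bm x_b$ and $(\bm x_a\times\bm x_b)\cdot\bm x_c$.
\item If $U=(\R^3)^{\otimes r}$, there are only finitely many open generators. Each is a network with $r$ free legs, made of input vectors, $\delta$'s and at most one $\epsilon$.
\item If $U$ is spherical of type $l$, each nonzero open generator is, up to sign, the image under $P_l$ of
\[
  \bm x_{j_1}\otimes\dots\otimes\bm x_{j_l}
  \qquad\text{or, when $l\ge1$,}\qquad
  (\bm x_a\times\bm x_b)\otimes\bm x_{j_2}\otimes\dots\otimes\bm x_{j_l}.
\]
\item Let $-I\in O(3)$ act on $U$ by a sign $\rho$. Every continuous $O(3)$ equivariant $h:V\to U$ is approximated uniformly on compact sets by the $O(3)$ equivariant maps $\frac12\big(\tilde h(\bm x)+\rho\,\tilde h(-\bm x)\big)$, with $\tilde h$ as in Eq.~\eqref{eq:form}.
\end{enumerate}
\end{corollary}

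The proof is in Appendix~\ref{app:vec}. For an output of rank or type $r$, the sign $\rho$ is $(-1)^r$ for true tensors and $(-1)^{r+1}$ for pseudotensors.

\section{Related work}\label{sec:related}

\textbf{Invariant and equivariant functions.} The characterisation proved here, and the notion of tensor network generator, are taken from \cite{zhang}. Related statements appear in \cite{villar} for vectors, in \cite{gregory} for Cartesian tensors, and recently in \cite{bujack} for $O(3)$ invariants of moment tensors. All four quote a form of the first fundamental theorem. Our steps after Lemma~\ref{lem:iso} use standard ideas. The finiteness argument is Hilbert's \cite{hilbert}, in the form with group averaging that goes back to Hurwitz. The passage between equivariant maps and invariants linear in $\bm y$ is Malgrange's method, as explained in \cite{blum}. Averaging a Weierstrass approximant is as in \cite{yarotsky,zhang}. Compared with \cite{zhang}, we average the coefficient tensors instead of symmetrizing and differentiating, and we need no separate argument for spherical inputs.

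\textbf{Proofs of the first fundamental theorem.} Weyl \cite{weyl} uses the Capelli identities to reduce the number of vector variables, together with an induction on the dimension. The accounts \cite{kraft,darondeau} obtain this reduction from the complete reducibility of representations of the general linear group. The proofs in \cite{abp,goodman} pass from the orthogonal group to the general linear group, where Schur--Weyl duality applies. Schrijver \cite{schrijver} derives the theorem from a characterisation of the tensor algebras that are invariant algebras of compact groups. The formulation for isotropic tensors is treated in \cite{jeffreys,appleby}. These works cover all dimensions, while our proof covers dimension three. In that dimension, \cite{hodge} computes the isotropic tensors up to rank four by infinitesimal rotations. The recent note \cite{bouzas} motivates the spanning sets by remarking that a further basic tensor would cut out a smaller group. Lemma~\ref{lem:iso} proves the linear spanning statement itself, in every rank.

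\textbf{Reduction of Cartesian tensors.} This is the earlier work closest to our argument. Trading an antisymmetric pair of indices for one index is a classical step in the reduction of a tensor to traceless permutation invariant parts \cite{coope,spencer}. Its analogue for two-component spinors is in \cite[Section 3.3]{penrose}. Eq.~\eqref{eq:swap} is also used in \cite{zhang}, to show that $P_l$ is permutation invariant. Lemma~\ref{lem:iso} could be deduced from the full reduction, but that reduction must first be established, including the splitting off of traces. Our induction stays among isotropic tensors. There the permutation invariant part is described by a single number, so traces, harmonic polynomials and irreducible representations never enter. We do not know of an earlier published proof along exactly these lines, although so short an argument may be known informally.

\section{Conclusion and Discussion}

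The tensor network characterisation of continuous $SO(3)$ invariant and equivariant functions follows from one induction on rank, followed by averaging and polynomial approximation. The induction is constructive, since it expands a given isotropic tensor into elementary ones by contractions and permutations alone.

The argument has two limits. It uses dimension three in an essential way: in dimension $d$, contraction with $\epsilon$ replaces two indices by $d-2$, which does not lower the rank when $d\ge4$. Also, as in \cite{zhang}, the finite lists of generators for general inputs come from Hilbert's argument, which gives no bound on their size.

\newpage
\appendix

\section{Proof of Lemma \ref{lem:iso}}\label{app:iso}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
We use induction on $N$. The case $N=0$ is trivial, so let $N\ge1$.

The polynomial $\varphi(\bm v)=T_{i_1\dots i_N}v_{i_1}\cdots v_{i_N}$ is rotation invariant, hence constant on the unit sphere. By homogeneity, $\varphi(\bm v)=\lambda|\bm v|^N$. If $N$ is odd, replacing $\bm v$ by $-\bm v$ shows that $\lambda=0$. If $N$ is even, we subtract from $T$ the isotropic tensor $\lambda\,\delta_{i_1i_2}\cdots\delta_{i_{N-1}i_N}\in E_N$. In both cases we may assume that $\varphi=0$. Applying $\partial_{i_1}\cdots\partial_{i_N}$ gives $\sum_\sigma\sigma T=0$, where $\sigma$ runs over the permutations of the $N$ indices. Therefore
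\begin{equation}
  T=\frac1{N!}\sum_\sigma\,(T-\sigma T).
\end{equation}

Write $\sigma$ as a product of transpositions. Then $T-\sigma T$ telescopes into a sum, possibly empty, of terms $T'-\tau T'$. Here $\tau$ is a transposition, and $T'$ is an index permutation of $T$, so it is isotropic. It suffices to show that $T'-\tau T'\in E_N$. Listing the two exchanged indices first, Eq.~\eqref{eq:swap} gives
\begin{equation}
  T'_{ij\dots}-T'_{ji\dots}=\epsilon_{ijc}\,S_{c\dots},
  \qquad\text{where}\qquad
  S_{c\dots}=\epsilon_{abc}\,T'_{ab\dots}.
\end{equation}
The tensor $S$ is isotropic of rank $N-1$, so $S\in E_{N-1}$ by induction.

It remains to check that $\epsilon_{ijc}S_{c\dots}\in E_N$ when $S$ is elementary. If the index $c$ of $S$ lies on an $\epsilon$, Eq.~\eqref{eq:swap} leaves only $\delta$'s. If it lies on a factor $\delta_{ck}$, then $\epsilon_{ijc}\delta_{ck}=\epsilon_{ijk}$. The result is then either elementary or has two $\epsilon$'s, which Eq.~\eqref{eq:det} turns into $\delta$'s.
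\end{proof}

\section{Proof of Proposition \ref{prop:gen}}\label{app:gen}

\begin{proof}[Proof of Proposition \ref{prop:gen}]
A monomial in the Cartesian entries of the inputs is an entry of a tensor $\bm x_J=\bm x_{j_1}\otimes\dots\otimes\bm x_{j_d}$, where $J=(j_1,\dots,j_d)$ and $d\ge0$. So any polynomial on $V$ is a finite sum $f(\bm x)=\sum_J\langle T_J,\bm x_J\rangle$ with Cartesian tensors $T_J$. If $f$ is invariant, then
\begin{equation}
  f(\bm x)=\overline f(\bm x)=\sum_J\langle\overline T_J,\bm x_J\rangle,
  \qquad
  \overline T_J=\int_{SO(3)}R^{-1}\cdot T_J\,dR .
\end{equation}
Each $\overline T_J$ is isotropic, so by Lemma~\ref{lem:iso} it is a linear combination of elementary tensors. An elementary tensor contracted with $\bm x_J$ is a closed network, and a closed network is a product of generators. This proves the first two claims.

By Hilbert's basis theorem, there are generators $g_1,\dots,g_k$ such that the ideal $(g_1,\dots,g_k)$ contains every generator, and hence every nonempty closed network. We show by induction on $d$ that each homogeneous invariant $f$ of degree $d$ is a polynomial in $g_1,\dots,g_k$. This suffices, since closed networks are homogeneous. The case $d=0$ is trivial. If $d>0$, then $f$ is a combination of nonempty closed networks, so $f=\sum_sa_sg_s$ with polynomials $a_s$. Taking the part of degree $d$, we may assume that each nonzero $a_s$ is homogeneous of degree $d-\deg g_s<d$. By Eq.~\eqref{eq:module}, $f=\sum_s\overline{a_s}\,g_s$, and the induction hypothesis applies to each $\overline{a_s}$.
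\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Hilbert's basis theorem, choose open generators $t^i_1,\dots,t^i_{N_i}$ such that every open generator for $U_i$ is a combination of them with polynomial coefficients.

\emph{Part 1.} Every map of the form \eqref{eq:form} is polynomial and equivariant. Conversely, let $p:V\to U_i$ be a component of an equivariant polynomial map. Then $\langle p(\bm x),\bm y\rangle$ is an invariant polynomial on $V\oplus U_i$, so by Proposition~\ref{prop:gen} it is a linear combination of closed networks. Taking the part of degree one in $\bm y$, we keep only the networks with one copy of $\bm y$. In each of them, the component containing $\bm y$ equals $\langle t(\bm x),\bm y\rangle$ for an open generator $t$, and the other components are polynomials in $\bm x$. Hence $p=\sum_ja_jt^i_j$ with polynomials $a_j$. By Eq.~\eqref{eq:module}, $p=\sum_j\overline{a_j}\,t^i_j$. By Proposition~\ref{prop:gen}, each $\overline{a_j}$ is a polynomial in $g_1,\dots,g_k$.

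\emph{Part 2.} The set $K'=SO(3)\cdot K$ is compact. By Weierstrass approximation, there is a polynomial map $p:V\to U$ with $\sup_{K'}\|h-p\|<\eta$. Since $\overline h=h$ and rotations preserve norms,
\begin{equation}
  \sup_K\|h-\overline p\|=\sup_K\big\|\overline{h-p}\big\|\le\sup_{K'}\|h-p\|<\eta .
\end{equation}
By part 1, $\tilde h=\overline p$ has the form \eqref{eq:form}.
\end{proof}

\section{Proof of Corollary \ref{cor:vec}}\label{app:vec}

\begin{proof}[Proof of Corollary \ref{cor:vec}]
A network that joins two legs of $\epsilon$ to each other is zero, and we discard it.

\emph{Part 1.} A connected closed network of vectors is either two vectors joined by an edge or three vectors joined to $\epsilon$. Now apply Proposition~\ref{prop:gen}.

\emph{Part 2.} In a connected network with one copy of $\bm y$, each vector is joined directly to $\bm y$ or to $\epsilon$. So there are at most $r+3$ vectors, and finitely many such networks. Deleting $\bm y$ leaves $r$ free legs, with a $\delta$ for each edge that joined two legs of $\bm y$.

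\emph{Part 3.} The tensor $(\bm e_1+\mathrm i\bm e_2)^{\otimes l}$ is traceless and permutation invariant, hence so is every $\bm y\in U$. A nonzero network therefore has no edge from $\bm y$ to itself, and at most one edge from $\bm y$ to $\epsilon$. If $\epsilon$ is present, connectedness forces exactly one such edge. All other legs of $\bm y$ and $\epsilon$ end on vectors, which gives the two stated forms.

\emph{Part 4.} The stated map is $SO(3)$ equivariant and is multiplied by $\rho$ when $\bm x$ is replaced by $-\bm x$, so it is $O(3)$ equivariant. Since $h(\bm x)=\frac12\big(h(\bm x)+\rho\,h(-\bm x)\big)$, its error on $K$ is at most the error of $\tilde h$ on $K\cup(-K)$. Apply Theorem~\ref{thm:main} to that compact set.
\end{proof}

\end{document}
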